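# One-Bit Matrix Completion by Counting Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eamaz, Yeganegi and Soltanalian state a uniform error bound for the consistent reconstruction of a bounded low-rank matrix from dithered one-bit samples. We give a short, elementary proof. We majorize the indicator of consistency by a polynomial whose expectation is exponentially small at every distant pair of matrices. Cramer's rule bounds this polynomial by the sum of its values at a few fixed pairs, and a count of monomials says how few. No covering numbers, symmetrization or sign-pattern estimates are needed. The argument also improves the error rate and the failure probability. The original statement is false if read literally: it needs two hypotheses that its own proof uses, and a limit on the number of dithers applied to the same entries. We justify each correction by a counterexample.

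## I. Introduction

In one-bit matrix completion (one-bit MC), a few entries of a low-rank matrix are compared with random thresholds, called dithers, and only the signs are kept. An estimate is *consistent* if it produces the same signs. A uniform guarantee says that, for one draw of the locations and dithers, every matrix in a given class is close to all its consistent estimates.

The main theorem of Eamaz, Yeganegi and Soltanalian [1, Theorem 1] concerns the class

$$\mathcal K_r=\{\mathbf X\in\mathbb R^{n_1\times n_2}:\ \operatorname{rank}\mathbf X\le r,\ \|\mathbf X\|_{\max}\le\alpha\}.$$

Each of $m'$ random entries is compared with $m$ dithers uniform on $[-\alpha,\alpha]$. The theorem asserts that, with probability at least

$$1-2e^{-\epsilon^2mm'/(4\alpha^2)},\tag{1}$$

every $\mathbf X\in\mathcal K_r$ and every consistent estimate $\bar{\mathbf X}$ satisfy

$$\|\mathbf X-\bar{\mathbf X}\|_{\mathrm F}\le4\sqrt{\epsilon\alpha n_1n_2}.\tag{2}$$

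The sample condition is printed as $mm'\gtrsim\sqrt r\max(n_1,n_2)$. Its explicit form, given in the proof of [1, Corollary 1], is

$$mm'\ge2(\alpha/\epsilon)^{5/2}\,r(n_1+n_2).\tag{3}$$

### A. Prior Arts

Davenport et al. [2] and Cai and Zhou [3] analyzed likelihood estimators of a fixed matrix. They use symmetrization and contraction, together with a random-matrix norm estimate or Grothendieck's inequality.

The argument in [1] studies the average distance between entries and dithers. It combines Hoeffding's inequality, a covering-number estimate, a midpoint identity and the parallelogram law. The sequel [4] also relies on Hoeffding's inequality and covering numbers. Three steps in [1] need repair: samples sharing a location are treated as independent, the passage from the net to the whole class is omitted, and a rank-$r$ estimate is applied to a midpoint whose rank can be $2r$.

Another route is to count sign patterns with Warren's theorem [5], as Srebro, Alon and Jaakkola [6] did for low-rank prediction, and then use double sampling [7]. That route gives the same order of sample size as ours, so we do not claim the order as new. It rests, however, on a substantial theorem of real algebraic geometry.

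The work closest in method is that of Zhang and Kileel [8]. They take union bounds over *polynomial norming sets* to analyze random sketches of varieties, including a nonlinear median sketch. They build on Altschuler and Parrilo [9] and, through them, on Bloom et al. [10]. Both of our lemmas come from classical ideas. Lemma 1 is the maximal-determinant argument of Fekete and Auerbach (compare [9, Lemma 4.5]). Lemma 2 adapts Bernstein's probabilistic construction of approximating polynomials [11]. What we add is their application to a product polynomial that detects consistency.

### B. Motivation and Contributions of the Paper

A uniform dither separates $x$ from $y$ with probability $|x-y|/(2\alpha)$. Hence a fixed distant pair of matrices is exponentially unlikely to be consistent. The difficulty is to treat all pairs at once, without losing a logarithm of the rank or the dimensions. Our contributions are as follows.

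**1) An elementary proof of uniformity.** The proof uses Cramer's rule and the inequalities of Chebyshev and Markov. Sampling without replacement also uses Maclaurin's inequality.

**2) A stronger conclusion.** We bound the entrywise $\ell_1$ error, which implies (2). The factor $(\alpha/\epsilon)^{5/2}$ in (3) improves to order $(\alpha/\epsilon)\log(\alpha/\epsilon)$. The exponent of the failure probability becomes linear in $\epsilon/\alpha$.

**3) The necessary corrections.** We take $\bar{\mathbf X}\in\mathcal K_r$ and a sample size linear in $r$, as the proof in [1] does. When all dither sequences share their locations, we find a threshold $m_*>16\alpha/\epsilon$ such that the guarantee holds for $m<m_*$ and fails for $m>m_*$. With new locations for each sequence, it holds for every $m$.

### C. Organization and Notation

Section II fixes the model, Section III states the results, and Section IV concludes. Appendix A contains the whole proof of the main theorem. Appendix B contains the counterexamples.

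*Notation:* We write $\|\mathbf X\|_{\max}=\max_{i,j}|X_{i,j}|$ and $\|\mathbf X\|_1=\sum_{i,j}|X_{i,j}|$. The Frobenius and nuclear norms are $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_\star$. Logarithms are natural, and $\operatorname{sgn}(0)=1$. We abbreviate

$$\delta=\epsilon/\alpha,\qquad d=r(n_1+n_2).$$

## II. One-Bit Matrix Completion

A *mask* consists of $m'$ locations drawn uniformly, with or without replacement. A *dither sequence* assigns a dither to each draw in a mask. All dithers are uniform on $[-\alpha,\alpha]$, independent of one another and of the masks. A *sample* is a triple $(i,j,\tau)$ formed by a location and its dither.

There are $m$ dither sequences, arranged in one of two ways.

- **Common mask.** All sequences use the same mask. This is the model of [1]. Put $N=m'$.
- **Independent masks.** Each sequence has its own independently drawn mask. Put $N=mm'$.

In both cases $N$ counts the draws of a location. The models coincide when $m=1$.

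**Definition 1.** Matrices $\mathbf X$ and $\bar{\mathbf X}$ are *consistent* if $\operatorname{sgn}(X_{i,j}-\tau)=\operatorname{sgn}(\bar X_{i,j}-\tau)$ for every sample $(i,j,\tau)$.

## III. Theoretical Discussion

### A. Uniform Recovery Guarantee

If $\delta\ge1/4$, every pair in $\mathcal K_r$ satisfies (2). We therefore assume $0<\delta<1/4$.

**Theorem 1.** *In either model, suppose that*

$$N\ge\frac6\delta\log\Big(\frac3\delta\Big)\,r(n_1+n_2).\tag{4}$$

*Then, with probability at least $1-e^{-\delta N}$, all consistent pairs $\mathbf X,\bar{\mathbf X}\in\mathcal K_r$ satisfy*

$$\|\mathbf X-\bar{\mathbf X}\|_1\le8\epsilon n_1n_2\qquad\text{and}\qquad\|\mathbf X-\bar{\mathbf X}\|_{\mathrm F}\le4\sqrt{\epsilon\alpha n_1n_2}.$$

The proof is in Appendix A. For $N\ge2d$, one may take $\epsilon=6\alpha(d/N)\log(N/d)$, which improves the rate $N^{-2/5}$ of [1, Corollary 1]. The next corollary puts the result in the form used in [1].

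**Corollary 1.** *Let $m_*=4\delta^{-2}\log\frac1{1-4\delta}$. In each of the following cases, with probability at least (1), all consistent pairs in $\mathcal K_r$ satisfy (2).*

*(a) Condition (3) holds, and either $m=1$ or the masks are independent.*

*(b) The mask is common, $m<m_*$, and $mm'\ge C_\delta\,r(n_1+n_2)$ for a suitable $C_\delta$ depending only on $\delta$. For $m\le4/\delta$, one can take $C_\delta=30\delta^{-5/2}$.*

*Proof.* The function $\sqrt\delta\log(3/\delta)$ increases on $(0,1/4]$ and is less than $5/4$ at $1/4$. Thus

$$6\delta^{-1}\log(3/\delta)\le7.5\,\delta^{-3/2}\le2\delta^{-5/2}.$$

In case (a), and in case (b) with $m\le4/\delta$, it follows that (4) holds. In these cases also $\delta N\ge\delta^2mm'/4$, so Theorem 1 gives the claim.

For any other $m<m_*$, choose $\eta\in(0,1/2]$ with $1-4\delta+2\eta<e^{-\delta^2m/4}$. The failure bound (8) of Appendix A is then at most $e^{-\delta^2mm'/4}$ once $t=m'/d$ is large, because $(12t/\eta^3)^{2/t}\to1$. There are finitely many such $m$, so one $C_\delta$ serves for all. ∎

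### B. Necessity of the Corrections

The estimates in [1] come from algorithms that aim to minimize $\lambda\|\mathbf Y\|_\star+\frac12\|\mathbf Y\|_{\mathrm F}^2$ under the sign constraints, for a fixed $\lambda\ge0$. Part (a) below shows that solving this program cannot replace the hypothesis $\bar{\mathbf X}\in\mathcal K_r$.

**Proposition 1.** *Take a common mask and $n_1=n_2=n$, and let every entry of $\mathbf X$ equal $\alpha$.*

*(a) Some consistent matrix always violates (2). If $\delta<1/16$ and $m'=o(n^2)$, the exact minimizer of the program above does so for large $n$.*

*(b) If $r$ divides $n$ and $m'<(1-4\delta)rn$, some consistent $\bar{\mathbf X}\in\mathcal K_r$ always violates (2).*

*(c) Fix $m>m_*$, and let $m'\to\infty$ with $m'=o(n^2)$. For large $n$, the probability that some consistent $\bar{\mathbf X}\in\mathcal K_1$ violates (2) exceeds $2e^{-\delta^2mm'/4}$.*

The proof is in Appendix B. By (b), the printed condition $mm'\gtrsim\sqrt r\max(n_1,n_2)$ is insufficient, even for $m=1$, unless its hidden constant is at least of order $\sqrt r$. With a constant of that order, it is the condition of Corollary 1. By (c), no choice of constant rescues the common-mask statement when $m>m_*$. We do not treat the borderline case $m=m_*$.

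## IV. Discussion

The proof compares two rates of growth in $N$. At a distant pair, the expectation of the consistency polynomial decays exponentially. The space containing that polynomial has dimension at most $(CN/d)^{2d}$, where $C$ depends only on $\delta$. The exponential wins once $N/d$ exceeds a constant depending on $\delta$, so no logarithm of $r$, $n_1$ or $n_2$ appears. Low rank enters only through the factorization $\mathbf X=\mathbf U\mathbf V^\top$ in the count of monomials.

## Appendix A: Proof of Theorem 1

Rescale so that $\alpha=1$ and $\epsilon=\delta$. The first lemma supplies uniformity.

**Lemma 1.** *Let $\mathcal V$ be a space of continuous real functions on a compact set $\mathcal S$, of finite dimension $p\ge1$. There are points $s_1,\dots,s_p\in\mathcal S$ such that*

$$|f(s)|\le\sum_{a=1}^p|f(s_a)|\qquad\text{for all }f\in\mathcal V,\ s\in\mathcal S.$$

*Proof.* Let the coordinates of $\mathbf g:\mathcal S\to\mathbb R^p$ form a basis of $\mathcal V$. The vectors $\mathbf g(s)$ span $\mathbb R^p$, so $|\det(\mathbf g(s_1),\dots,\mathbf g(s_p))|$ has a positive maximum. Choose points attaining it. By Cramer's rule and maximality, each $\mathbf g(s)$ equals $\sum_ac_a\mathbf g(s_a)$ with $|c_a|\le1$. Hence $f(s)=\sum_ac_af(s_a)$ for every $f\in\mathcal V$. ∎

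The second lemma replaces one comparison by a polynomial.

**Lemma 2.** *Let $\eta>0$ and $q=\lceil2/\eta^3\rceil$. For $\tau\in[-1,1]$, there are polynomials $\phi_\tau(x,y)$ of degree at most $2q$ such that, for all $x,y\in[-1,1]$:*

*(i) $\phi_\tau(x,y)\ge0$, and $\phi_\tau(x,y)\ge1$ unless $\tau$ lies strictly between $x$ and $y$;*

*(ii) $\mathbb E_\tau\,\phi_\tau(x,y)\le1-\frac12|x-y|+2\eta$ when $\tau$ is uniform on $[-1,1]$.*

*Proof.* Let $\xi$ be the average of $q$ independent $\pm1$ variables with mean $x$. Independently, define $\zeta$ in the same way with mean $y$. Set

$$J=\big(\min(\xi,\zeta)+\eta,\ \max(\xi,\zeta)-\eta\big),\qquad\phi_\tau(x,y)=\eta+\Pr\nolimits_{\xi,\zeta}(\tau\notin J),$$

where the interval $J$ may be empty. The probability of each outcome of the $2q$ signs is a product of $2q$ factors $(1\pm x)/2$ or $(1\pm y)/2$. So $\phi_\tau$ is a polynomial of degree at most $2q$, nonnegative on $[-1,1]^2$.

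By Chebyshev's inequality, $|\xi-x|\le\eta$ and $|\zeta-y|\le\eta$ hold together with probability at least $1-2/(q\eta^2)\ge1-\eta$. On this event, $J$ lies strictly between $x$ and $y$. This proves (i).

Finally, $J\subset[-1,1]$, and its length satisfies $\mathbb E|J|\ge\mathbb E|\xi-\zeta|-2\eta\ge|x-y|-2\eta$. Since $\mathbb E_\tau\phi_\tau=\eta+1-\frac12\mathbb E|J|$, (ii) follows. ∎

*Proof of Theorem 1.* Let $t=N/d\ge1$ and $0<\eta\le1/2$. With a common mask, keep only the first dither sequence. In either model we then have $N$ samples $(i_k,j_k,\tau_k)$. Define the compact set of distant pairs

$$\mathcal S=\{(\mathbf X,\bar{\mathbf X})\in\mathcal K_r\times\mathcal K_r:\ \|\mathbf X-\bar{\mathbf X}\|_1\ge8\delta n_1n_2\}$$

and the random polynomial

$$F(\mathbf X,\bar{\mathbf X})=\prod_{k=1}^N\phi_{\tau_k}(X_{i_k,j_k},\bar X_{i_k,j_k}).\tag{5}$$

By Lemma 2(i), $F\ge0$ on $\mathcal S$, and $F\ge1$ at each consistent pair in $\mathcal S$.

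*The expectation.* Fix a pair in $\mathcal S$. By Lemma 2, the numbers $w_{i,j}=\mathbb E_\tau\phi_\tau(X_{i,j},\bar X_{i,j})$ are nonnegative, and their average $w$ is at most $1-4\delta+2\eta$. For a mask drawn with replacement, the expected product of the $w_{i,j}$ over the mask equals $w^{m'}$. Without replacement it is at most $w^{m'}$, which is exactly Maclaurin's inequality [12, Theorem 52]. Multiplying over the masks gives

$$\mathbb EF(s)\le(1-4\delta+2\eta)^N\qquad(s\in\mathcal S).\tag{6}$$

*The dimension.* Let $\mathcal V$ consist of the restrictions to $\mathcal S$ of all polynomials in $(\mathbf X,\bar{\mathbf X})$ of degree at most $2qN$. It contains every realization of $F$. Substitute $\mathbf X=\mathbf U\mathbf V^\top$ and $\bar{\mathbf X}=\bar{\mathbf U}\bar{\mathbf V}^\top$, where each factor has $r$ columns. This substitution is a linear map into the polynomials of degree at most $4qN$ in $2d$ variables, and any polynomial in its kernel vanishes on $\mathcal S$. Counting monomials gives

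$$p=\dim\mathcal V\le\binom{4qN+2d}{2d}\le\big(e(2qt+1)\big)^{2d}\le\Big(\frac{12t}{\eta^3}\Big)^{2d}.\tag{7}$$

The last step uses $2qt+1\le(4\eta^{-3}+3)t\le4.4\,t\eta^{-3}$.

*The conclusion.* Take $s_1,\dots,s_p$ from Lemma 1. These points do not depend on the samples. If any pair in $\mathcal S$ is consistent, then $\sum_aF(s_a)\ge1$. Markov's inequality, (6) and (7) therefore give

$$\Pr(\text{some pair in }\mathcal S\text{ is consistent})\le\Big(\frac{12t}{\eta^3}\Big)^{2d}(1-4\delta+2\eta)^N.\tag{8}$$

Now choose $\eta=\delta/2$ and put $u=\delta t$. Condition (4) gives $u\ge6\log(3/\delta)>14$, so

$$\frac{12t}{\eta^3}=\frac{96u}{\delta^4}\le2u\Big(\frac3\delta\Big)^4\le e^{u/3}e^{2u/3}=e^u.$$

As $du=\delta N$, the right side of (8) is at most $e^{2\delta N}e^{-3\delta N}=e^{-\delta N}$. Outside the event in (8), every consistent pair in $\mathcal K_r$ satisfies

$$\|\mathbf X-\bar{\mathbf X}\|_{\mathrm F}^2\le2\|\mathbf X-\bar{\mathbf X}\|_1\le16\delta n_1n_2.$$

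Undoing the rescaling gives both bounds. ∎

## Appendix B: Proof of Proposition 1

All observed signs are $+1$, and the right side of (2) equals $4\alpha n\sqrt\delta$. In particular, negating more than $4\delta n^2$ entries of $\mathbf X$ violates (2).

(a) The matrix $3\mathbf X$ is consistent and has error $2\alpha n>4\alpha n\sqrt\delta$.

For the program, the matrix equal to $\alpha$ on the mask and to zero elsewhere is feasible. Its objective value is at most $(\lambda\alpha+\alpha^2/2)m'$. The minimizer is consistent, and its Frobenius norm is therefore $O(\sqrt{m'})=o(n)$. Its error is at least $(1-o(1))\alpha n$, which exceeds $4\alpha n\sqrt\delta$ for large $n$ when $\delta<1/16$.

(b) Divide the rows into $r$ equal groups. This splits the columns into $rn$ blocks of $n/r$ entries each. More than $4\delta rn$ blocks contain no observed location. Negate these blocks. The resulting matrix is consistent and has at most $r$ distinct rows, so it belongs to $\mathcal K_r$. More than $4\delta n^2$ entries have been negated.

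(c) Since $m>m_*$, we can choose $\beta$ with $4\delta<\beta<1-e^{-\delta^2m/4}$. Put $k=\lceil\beta n\rceil$. Given the earlier draws, each draw lands in the first $k$ rows with probability at most $kn/(n^2-m')=\beta+o(1)$. For large $n$, the mask thus misses these rows with probability at least

$$(1-\beta-o(1))^{m'}>2e^{-\delta^2mm'/4}.$$

On this event, negating the first $k$ rows gives a consistent matrix in $\mathcal K_1$ that violates (2). ∎
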